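\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\fb}{{\mathfrak b}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large Sharp decay rates and Gevrey regularity for a Stokes-plate interaction in Lipschitz cavities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
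We consider a Stokes flow of viscosity $\mu$ in a bounded three-dimensional Lipschitz cavity. The cavity lies below a flat clamped Lipschitz plate, which has neither damping nor rotational inertia. We prove that the system is exponentially stable and that its generator satisfies
$\limsup_{|\beta|\to\infty}|\beta|^{1/2}\|R(i\beta;A_\mu)\|=1/\kappa_\mu$,
where $\kappa_\mu$ is explicit and independent of the geometry. Infinitely many eigenvalues are asymptotic to a parabola. The semigroup is of Gevrey order $2$ and of no smaller order; in particular, it is not analytic. We also determine the best decay rate in the two extreme regimes of viscosity. As $\mu\to0$ it equals $\mu\alpha_1+O(\mu^3)$, where $\alpha_1$ is the first Stokes eigenvalue of the rigid cavity, and decay at the rate $\mu\alpha_1$ holds with a prefactor independent of $\mu$. Up to a small remainder, the plate comes to rest at the faster rate $c\sqrt\mu$. As $\mu\to\infty$ the best rate is asymptotic to a constant multiple of $1/\mu$.
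\end{abstract}

\section*{Introduction}

This paper concerns the linear system \eqref{e:model} below, in which a viscous incompressible fluid fills a cavity $\cO$ closed by an elastic plate $\Omega$. The viscosity of the fluid is the only source of dissipation. For the Euler-Bernoulli plate and a sufficiently smooth cavity, exponential stability was proved by Chueshov and Ryzhkova \cite{CR} with a Lyapunov functional. Avalos and Bucci \cite{AB1} proved it again by showing that the resolvent is bounded on the imaginary axis. Neither argument identifies the rate of decay. For the plate with rotational inertia, which is not treated here, see \cite{AB2}.

The resolvent bound of \cite{AB1} has since been strengthened. Avalos, McKnight and McKnight \cite{AMM} obtained $\|R(i\beta;A)\|\le C_\epsilon|\beta|^{-1/2+\epsilon}$, and hence Gevrey regularity of every order larger than $2$, for convex cavities with wedge angles at most $2\pi/3$. They also report a conjecture of Chueshov that the semigroup is analytic, which their estimate leaves undecided. For a two-dimensional fluid under a beam, in special geometries, the bound $C|\beta|^{-1/2}$ is due to Badra and Takahashi \cite{BT1,BT2}. This is the exponent of an elastic system whose damping is the fourth root of the elastic operator; cf.\ Chen and Triggiani \cite{CT}.

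Our first result, Theorem~\ref{t:res}, gives the bound $C(\mu|\beta|)^{-1/2}$ for $|\beta|\ge\mu$ in three dimensions, for a Lipschitz cavity and plate, with $C$ independent of the viscosity $\mu$. It then identifies the exact asymptotic constant and locates the large eigenvalues in a sector around the imaginary axis. It follows that the optimal Gevrey order is $2$ and that the conjecture of analyticity is false. Our second result, Theorem~\ref{t:rate}, determines the rate of exponential decay for small and for large viscosity. For small $\mu$ there are two time scales: the vibrations of the plate die out in a time of order $\mu^{-1/2}$, and what remains is a Stokes flow in a rigid cavity, which lasts a time of order $\mu^{-1}$. To our knowledge, these results are new for this model even in smooth geometries.

We work in the frequency domain, as in \cite{AB1}, and eliminate the fluid from the resolvent equation, as in \cite{BT1,BT2}. Damping of order $\sqrt\mu$ by an oscillating boundary layer is a classical effect; it was exploited for acoustic waves in \cite{DGLM}. Here it is captured by an identity of Rellich type (Lemma~\ref{l:rellich}), which requires no boundary layer expansion. The exact constant comes from a concentration property of plate quasimodes on Lipschitz domains (Lemma~\ref{l:conc}).

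\section{The PDE model, statement of the main results}

We write $x=(x',x_3)$ and assume throughout:
\begin{itemize}
\item[(G)] $\cO\subset\{x_3<0\}$ is a bounded Lipschitz domain in $\R^3$, and $\Omega$ is a bounded Lipschitz domain in the plane $\{x_3=0\}$ which is a relatively open subset of $\partial\cO$.
\end{itemize}
Set $S=\partial\cO\setminus\overline\Omega$. The outer normal $\nu$ equals $(0,0,1)$ on $\Omega$. For $\mu>0$ the system is
\begin{equation}\label{e:model}
\begin{cases}
u_t-\mu\Delta u+\nabla p=0,\quad \dv u=0 &\text{in }\cO,\\
u=0 \text{ on } S,\qquad u=(0,0,w_t)&\text{on }\Omega,\\
w_{tt}+\Delta^2w=p|_\Omega &\text{in }\Omega,\\
w=\partial w/\partial n=0&\text{on }\partial\Omega.
\end{cases}
\end{equation}
The model of \cite{AB1}, with rotational inertia $\rho=0$, is the case $\mu=1$.

All spaces are complex. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\cO)$, $L^2(\Omega)$ or the energy space, according to the argument. Let $L^2_0(\Omega)$ be the space of $L^2$ functions with mean zero, and let $W=H_0^2(\Omega)\cap L_0^2(\Omega)$, with norm $\|\Delta w\|$. Let $L^2_\sigma$ be the orthogonal complement of $\nabla H^1(\cO)$ in $L^2(\cO)^3$, and $P$ the orthogonal projection onto it. For $v\in L^2_0(\Omega)$ let $Nv=\nabla q$ be the potential flow given by
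\[
(\nabla q,\nabla\varphi)=(v,\varphi|_\Omega)\qquad\forall\varphi\in H^1(\cO).
\]
The operator $N:L_0^2(\Omega)\to L^2(\cO)^3$ is compact. The conditions $\dv u=0$, $u\cdot\nu|_S=0$, $u\cdot\nu|_\Omega=v$ amount to $u=Pu+Nv$. The energy space is thus
\[
\bH=\big\{[u,w,v]\in L^2(\cO)^3\times W\times L^2_0(\Omega):\ u=Pu+Nv\big\}.
\]
With $m(v,\eta)=(v,\eta)+(Nv,N\eta)$, the norm of $U=[u,w,v]$ is
\[
\|U\|^2=\|u\|^2+\|\Delta w\|^2+\|v\|^2=\|Pu\|^2+\|\Delta w\|^2+m(v,v).
\]

Let $V$ be the space of divergence-free $u\in H^1(\cO)^3$ such that $u|_S=0$ and $u|_\Omega=(0,0,v)$ for some $v\in W$. We write $v=\tr u$ and $V_0=\ker\tr$. The Stokes operator $L$ of the rigid cavity is the operator in $L^2_\sigma$ associated with the form $(\nabla u,\nabla\phi)$ on $V_0$. Its eigenvalues are $0<\alpha_1\le\alpha_2\le\dots$. For $v\in W$ let $Dv\in V$ be the stationary Stokes flow with $\tr Dv=v$, and set
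\[
|v|_*=\|\nabla Dv\|=\min\{\|\nabla u\|:\ u\in V,\ \tr u=v\}.
\]

The generator $A=A_\mu$ is defined variationally. An element $U=[u,w,v]$ of $\bH$ belongs to $\cD(A)$, with $AU=[f,v,h]\in\bH$, if $u\in V$ and
\begin{equation}\label{e:gen}
(f,\phi)+(h,\tr\phi)=-\mu(\nabla u,\nabla\phi)-(\Delta w,\Delta\tr\phi)\qquad\forall\phi\in V.
\end{equation}
This determines $f$ and $h$, because $V_0$ is dense in $L^2_\sigma$ and $W$ is dense in $L_0^2(\Omega)$. By Proposition~\ref{p:gen}, $A$ generates a contraction semigroup and has compact resolvent $R(\lambda)=R(\lambda;A_\mu)=(\lambda-A_\mu)^{-1}$. In the geometries of \cite{AB1,AMM}, Green's formula shows that $A_1$ extends the generator used there, which was constructed in \cite{AC}; two such generators must coincide.

Our results involve the constant
\begin{equation}\label{e:kappa}
\kappa_\mu=\frac\mu2\Big(1+\re\sqrt{1+i/\mu}\Big).
\end{equation}

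\begin{theorem}[\textbf{Sharp resolvent estimate and regularity}]\label{t:res}
Assume {\rm(G)} and let $\mu>0$.
\begin{itemize}
\item[(i)] The semigroup $e^{A_\mu t}$ is exponentially stable. There is $C_0$, depending only on $\cO$ and $\Omega$, such that
\begin{equation}\label{e:res}
\|R(i\beta;A_\mu)\|\le \frac{C_0}{\sqrt{\mu|\beta|}}\qquad\text{for all real $\beta$ with }|\beta|\ge\mu.
\end{equation}
\item[(ii)] $\displaystyle\limsup_{|\beta|\to\infty}|\beta|^{1/2}\|R(i\beta;A_\mu)\|=1/\kappa_\mu$.
\item[(iii)] Infinitely many eigenvalues of $A_\mu$ satisfy $|\re\lambda|\le|\im\lambda|$. For these eigenvalues,
\[
\re\lambda=-(\kappa_\mu+o(1))\,|\im\lambda|^{1/2}\qquad\text{as }|\lambda|\to\infty.
\]
\item[(iv)] There are $C,M,\omega>0$, depending on $\mu$, such that
\begin{equation}\label{e:gevrey}
\|A_\mu^ne^{A_\mu t}\|\le M\Big(\frac{Cn}{t}\Big)^{2n}e^{-\omega t}\qquad(t>0,\ n\ge1).
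\end{equation}
If $1\le s<2$, there are no $t,C>0$ such that $\|A_\mu^ne^{A_\mu t}\|\le C^{n+1}(n!)^s$ for all $n$. In particular the semigroup is not analytic.
\end{itemize}
\end{theorem}

To state the second result, let $\omega_\mu=-\lim_{t\to\infty}t^{-1}\log\|e^{A_\mu t}\|$ be the best decay rate. Let
\[
T_\mu(t)[u,w,v]=[e^{-\mu Lt}Pu,0,0]
\]
be the evolution in the rigid cavity, with the plate at rest.

\begin{theorem}[\textbf{Sharp decay rates}]\label{t:rate}
Assume {\rm(G)}. There are $\mu_0,c,C,M>0$, depending only on $\cO$ and $\Omega$, such that the following hold.
\begin{itemize}
\item[(i)] For $0<\mu\le\mu_0$ and $t\ge0$,
\[
\|e^{A_\mu t}\|\le Me^{-\mu\alpha_1t},\qquad\text{and}\qquad \mu\alpha_1\le\omega_\mu\le\mu\alpha_1+C\mu^3.
\]
\item[(ii)] For $0<\mu\le\mu_0$ and $t\ge0$,
\begin{equation}\label{e:two}
\|e^{A_\mu t}-T_\mu(t)\|\le Me^{-c\sqrt\mu\,t}+M\mu^{1/4}(1+t)^{-3/4}e^{-\mu\alpha_1t/2}.
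\end{equation}
The scale $\sqrt\mu$ is optimal: the left side is at least $1/2$ for $0\le t\le c/\sqrt\mu$.
\item[(iii)] As $\mu\to\infty$, $\omega_\mu=\Lambda/\mu+O(\mu^{-3})$, where $\Lambda=\min_{w\in W\setminus\{0\}}\|\Delta w\|^2/|w|_*^2$.
\end{itemize}
\end{theorem}

\begin{remarks}
\textbf{(i) (The constant)} For the model of \cite{AB1},
\[
\kappa_1=\tfrac12\Big(1+\sqrt{(1+\sqrt2)/2}\Big)\approx1.049.
\]
Since $\kappa_\mu\sim\sqrt{\mu/8}$ as $\mu\to0$, the powers of both $\mu$ and $|\beta|$ in \eqref{e:res} are optimal for $\mu\le1$.

\textbf{(ii) (The plate)} The plate components of $T_\mu(t)$ vanish. Hence \eqref{e:two} bounds $\|\Delta w(t)\|$ and $\|w_t(t)\|$ for all data of unit norm.
\end{remarks}

\section{Exponential stability}

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\cO$ and $\Omega$. We use two standard facts on bounded Lipschitz domains (see \cite[Chapters III and IV]{Galdi}). The equation $\dv y=\varphi$, with $\int\varphi=0$, has a solution $y\in H_0^1(\cO)^3$ with $\|y\|_{H^1}\le C\|\varphi\|$. The stationary Stokes problem with $H^{1/2}(\partial\cO)$ data of zero flux is well posed in $H^1$. The second fact, interpolation on $\partial\cO$, and the trace and Poincar\'e inequalities give
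\begin{equation}\label{e:lift}
\|v\|+\|Dv\|\le C|v|_*,\qquad |v|_*^2\le C\|v\|\,\|\nabla v\|\qquad(v\in W).
\end{equation}

\subsection{Preliminary step: elimination of the fluid and spectral analysis}

Set $B=PD$, so that $Dv=Bv+Nv$. For $\lambda\notin\{-\mu\alpha_j\}$ and $v,\eta\in W$ define
\begin{align}
E_\lambda v&=Dv-\lambda(\lambda+\mu L)^{-1}Bv\in V,\qquad Z_\lambda v=PE_\lambda v=\mu L(\lambda+\mu L)^{-1}Bv,\notag\\
d_\lambda(v,\eta)&=\mu(\nabla Dv,\nabla D\eta)+\sum_j\frac{\lambda\mu\alpha_j}{\lambda+\mu\alpha_j}(Bv)_j\overline{(B\eta)_j}.\label{e:d}
\end{align}
Here $(Bv)_j$ are the coefficients of $Bv$ in an orthonormal eigenbasis of $L$. Let
\[
\fb_\lambda(u,\phi)=\mu(\nabla u,\nabla\phi)+\lambda(Pu,P\phi).
\]
For $y\in V_0$ we have $\fb_\lambda(E_\lambda v,y)=0=\fb_\lambda(y,E_{\bar\lambda}\eta)$. Hence, for all $u,\phi\in V$ with $\tr u=v$ and $\tr\phi=\eta$,
\begin{equation}\label{e:db}
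d_\lambda(v,\eta)=\fb_\lambda(E_\lambda v,\phi)=\fb_\lambda(u,E_{\bar\lambda}\eta).
\end{equation}
For $s>0$, $d_s(v,v)$ is the minimum of $\fb_s(u,u)$ over $u\in V$ with $\tr u=v$.

\begin{lemma}\label{l:red}
Let $\lambda\notin\{-\mu\alpha_j\}$, and let $U=[u,w,v]$ and $F=[f,g,h]$ belong to $\bH$. Then $U\in\cD(A)$ and $(\lambda-A)U=F$ if and only if
\begin{equation}\label{e:uv}
v=\lambda w-g,\qquad u=E_\lambda v+(\lambda+\mu L)^{-1}Pf,
\end{equation}
and, for all $\eta\in W$,
\begin{equation}\label{e:red}
\lambda m(v,\eta)+d_\lambda(v,\eta)+(\Delta w,\Delta\eta)=m(h,\eta)+(f,Z_{\bar\lambda}\eta).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:gen}, the resolvent equation says that $u\in V$, $v=\lambda w-g$, and
\begin{equation}\label{e:weak}
\lambda(u,\phi)+\lambda(v,\tr\phi)+\mu(\nabla u,\nabla\phi)+(\Delta w,\Delta\tr\phi)=(f,\phi)+(h,\tr\phi)
\end{equation}
for $\phi\in V=V_0\oplus DW$. Write $u=Dv+y$ with $y\in V_0$. Testing with $V_0$ gives $(\lambda+\mu L)y=Pf-\lambda Bv$, which is \eqref{e:uv}. Testing with $D\eta=B\eta+N\eta$ then gives \eqref{e:red}.
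\end{proof}

For any $\lambda\in\mathbb C$, the choice $\phi=u$ in \eqref{e:weak} yields
\begin{equation}\label{e:energy}
\lambda(\|u\|^2+\|v\|^2)+\bar\lambda\|\Delta w\|^2+\mu\|\nabla u\|^2=(f,u)+(h,v)+(\Delta w,\Delta g).
\end{equation}
The right side has modulus at most $\|F\|\|U\|$ and real part $\re(F,U)$.

\begin{proposition}\label{p:gen}
$A$ generates a contraction semigroup, $A^{-1}$ belongs to the Schatten class $\mathcal S_3$, and $i\R\subset\varrho(A)$.
\end{proposition}

\begin{proof}
By \eqref{e:energy}, $A$ is dissipative. By Lemma~\ref{l:red}, the equation $-AU=F$ has the unique solution
\begin{gather*}
v=-g,\qquad u=-Dg+(\mu L)^{-1}Pf,\\
(\Delta w,\Delta\eta)=m(h,\eta)+(f,B\eta)+\mu(\nabla Dg,\nabla D\eta)\qquad\forall\eta\in W.
\end{gather*}
So $0\in\varrho(A)$ and the Lumer-Phillips theorem applies. The embedding $W\to H_0^1(\Omega)$ has singular values $O(j^{-1/2})$. By \eqref{e:lift}, the map $g\mapsto(Dg,g)$ factors through this embedding, and $F\mapsto w$ factors through its adjoint. Also $\alpha_j\ge cj^{2/3}$, by comparison with the Dirichlet Laplacian. Thus $A^{-1}\in\mathcal S_3$, and the spectrum consists of isolated eigenvalues. If $AU=i\beta U$ with $\beta\ne0$, then \eqref{e:energy} gives $u=0$. Hence $v=0$ and $w=v/(i\beta)=0$.
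\end{proof}

Since the spectrum consists of eigenvalues, an a priori bound for the resolvent equation at $\lambda$ always implies $\lambda\in\varrho(A)$.

\subsection{Two estimates for the boundary layer}

The first estimate shows that the plate cannot move without creating a solenoidal flow.

\begin{lemma}\label{l:rellich}
For $u\in V$ one has $\|\tr u\|^2=2\re(\partial_3u,Pu)\le2\|\nabla u\|\,\|Pu\|$.
\end{lemma}

\begin{proof}
For $q\in C^\infty(\overline\cO)$, two integrations by parts give
\[
(\partial_3u,\nabla q)=\int_{\partial\cO}\big(\nu_3\,u\cdot\nabla\bar q-(u\cdot\nu)\,\partial_3\bar q\big)=0,
\]
because the integrand vanishes both on $S$ and on $\Omega$. So $\partial_3u\in L^2_\sigma$, and
\[
\|\tr u\|^2=\int_{\partial\cO}\nu_3|u|^2=2\re(\partial_3u,u)=2\re(\partial_3u,Pu).\qedhere
\]
\end{proof}

The second estimate is an upper bound for $d_\lambda$. Extend $\phi\in L^2(\cO)^3$ by zero and set
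\[
\varpi(\phi,\delta)=\sup_{|y|\le\delta}\|\phi(\cdot+y)-\phi\|_{L^2(\R^3)}.
\]
Fix finitely many real $\chi_i\in C_c^\infty(\R^3)$, with $\sum\chi_i=1$ near $\overline\cO$, and open convex cones $\cK_i$ of inward directions. More precisely, if $x\in\overline\cO$ is near $\operatorname{supp}\chi_i$ and $y\in\cK_i$ is small, then $x+y\in\cO$, and $|y\cdot\nu|\ge c|y|$ a.e.\ on the corresponding part of $\partial\cO$. Every vector $y$ is a difference of two vectors in $\cK_i$ of length at most $C|y|$. To estimate $\varpi$ for a function localized by $\chi_i$, it therefore suffices to consider $y\in\cK_i$. Integration along such $y$ gives, for small $\delta$,
\begin{equation}\label{e:modH1}
\varpi(\phi,\delta)^2\le C\delta\|\phi\|^2_{L^2(\partial\cO)}+C\delta^2\|\phi\|_{H^1(\cO)}^2 .
\end{equation}

The next lemma is a weak form of the Neumann estimates of Jerison and Kenig \cite{JK}. We prove it by the translation method of Savar\'e \cite{Sav}.

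\begin{lemma}\label{l:neu}
For $v\in L_0^2(\Omega)$ and $\delta>0$, one has $\varpi(Nv,\delta)^2\le C\delta\|v\|^2$. In particular,
\begin{equation}\label{e:strip}
\int_{\cO\cap\{x_3>-\delta\}}|Nv|^2\le C\delta\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\delta$ small. Let $Nv=\nabla q$ with $\int_\cO q=0$. Let $r=\chi_iq$, and let $G$ be the zero extension of $\nabla r$. By Green's formula,
\[
|(\nabla r,\nabla\varphi)|\le C\|v\|\big(\|\varphi\|_{L^2(\partial\cO)}+\|\varphi\|_{L^2(\cO)}\big)\qquad\forall\varphi\in H^1(\cO).
\]
For small $y\in\cK_i$ take $\varphi=r-r(\cdot+y)\in H^1(\cO)$, and put $J=\|G-G(\cdot+y)\|_{L^2(\R^3)}$. Then $\|\varphi\|_{L^2(\cO)}\le C|y|\|v\|$. On the strip swept out by the segments $[x,x+y]$, with $x\in\partial\cO$ near $\operatorname{supp}\chi_i$, the function $G(\cdot-y)$ vanishes. Therefore
\[
\|\varphi\|^2_{L^2(\partial\cO)}\le C|y|\int_{\rm strip}|G|^2\le C|y|J^2.
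\]
Translations preserve the $L^2$ norm, so
\[
J^2=2\re(\nabla r,\nabla\varphi)\le C\|v\|\big(|y|^{1/2}J+|y|\|v\|\big).
\]
Hence $J^2\le C|y|\|v\|^2$, and we sum over $i$. The choice $y=(0,0,\delta)$ gives \eqref{e:strip}.
\end{proof}

For $s>0$ set
\[
[v]_s^2=\mu|v|_*^2+\sqrt{\mu s}\,\|v\|^2 .
\]

\begin{proposition}\label{p:upper}
Let $s>0$, $K\ge1$ and $\lambda\in\mathbb C$ satisfy $|\lambda|\le Ks$ and $s+\mu\alpha_j\le K|\lambda+\mu\alpha_j|$ for all $j$. Then, with $C_K$ independent of $\mu$, $s$ and $\lambda$,
\begin{equation}\label{e:upper}
|d_\lambda(v,\eta)|\le C_K[v]_s[\eta]_s,\qquad s\|Z_\lambda v\|^2+\mu\|\nabla E_\lambda v\|^2\le C_K[v]_s^2 .
\end{equation}
The hypothesis holds with $s=|\lambda|$ and $K=3$ if $|\arg\lambda|\le3\pi/4$.
\end{proposition}

\begin{proof}
Expanding in the eigenbasis of $L$ and comparing term by term with \eqref{e:d}, we see that it suffices to prove $d_s(v,v)\le C[v]_s^2$. Put $\delta=\sqrt{\mu/s}$. We must find $u\in V$ with $\tr u=v$ and
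\begin{equation}\label{e:comp}
\delta^2\|\nabla u\|^2+\|Pu\|^2\le C\Theta^2,\qquad\text{where }\Theta^2=\delta\|v\|^2+\delta^2|v|_*^2 .
\end{equation}
If $\delta$ is bounded below, $u=Dv$ will do. For small $\delta$ let $z=Bv=Dv-Nv$, whose zero extension is divergence free in $\R^3$. By \eqref{e:lift}, \eqref{e:modH1} and Lemma~\ref{l:neu},
\[
\varpi(z,\delta)+\delta\|z\|\le C\Theta.
\]
Choose $\psi_i\in C_c^\infty(\cK_i)$ with integral $1$, let $\psi_{i,\delta}=\delta^{-3}\psi_i(\cdot/\delta)$, and set
\[
y_1=\sum_i\psi_{i,\delta}*(\chi_iz)\in C_c^\infty(\cO)^3 .
\]
Then $\|y_1-z\|+\delta\|\nabla y_1\|\le C\Theta$. Since $\sum_iz\cdot\nabla\chi_i=0$,
\[
\dv y_1=\sum_i\big(\psi_{i,\delta}*(z\cdot\nabla\chi_i)-z\cdot\nabla\chi_i\big),
\]
so that $\|\dv y_1\|\le C\Theta$ as well. Take $y_2\in H_0^1(\cO)^3$ with $\dv y_2=\dv y_1$ and $\|y_2\|_{H^1}\le C\Theta$. Then $u=Dv-y_1+y_2$ has $Pu=z-y_1+y_2$ and satisfies \eqref{e:comp}.
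\end{proof}

\subsection{Proof of Theorem~\ref{t:res}(i) and of the estimate \eqref{e:gevrey}}

\emph{Step 1. (The resolvent estimate)} Let $(i\beta-A)U=F$ with $|\beta|\ge\mu$, and put $Q=\|F\|\|U\|$. By \eqref{e:energy},
\[
\mu\|\nabla u\|^2\le Q,\qquad\|\Delta w\|^2\le\|u\|^2+\|v\|^2+Q/|\beta| .
\]
Lemma~\ref{l:rellich} on the one hand, and \eqref{e:uv} and \eqref{e:upper} on the other, give
\[
[v]_{|\beta|}^2\le Q+2Q^{1/2}|\beta|^{1/2}\|Pu\|,\qquad |\beta|\|Pu\|^2\le C[v]^2_{|\beta|}+2\|F\|^2/|\beta| .
\]
By Young's inequality, $[v]^2_{|\beta|}+|\beta|\|Pu\|^2\le C(Q+\|F\|^2/|\beta|)$. Now $\|u\|\le\|Pu\|+C\|v\|$ and $\sqrt{\mu|\beta|}\le|\beta|$. Therefore
\[
\|U\|^2\le \frac{C\|F\|\|U\|}{\sqrt{\mu|\beta|}}+\frac{C\|F\|^2}{\mu|\beta|},
\]
which proves \eqref{e:res}. With Proposition~\ref{p:gen}, this shows that the resolvent is bounded on $i\R$. By the theorem of Pr\"uss \cite{Pr}, a bounded Hilbert space semigroup with this property is exponentially stable.

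\medskip\noindent
\emph{Step 2. (Smoothing)} In this step constants depend on $\mu$. The passage from the resolvent bound to $\|Ae^{At}\|\le Ct^{-2}$ is known (see Wakaiki \cite{Wa}). We include a proof, since its ingredients are needed again in Section~\ref{s:visc}.

For $\sigma>0$, Plancherel's theorem gives
\begin{equation}\label{e:planch}
\int_\R\big(\|R(\sigma+i\beta)F\|^2+\|R(\sigma+i\beta)^*F\|^2\big)\,d\beta\le\frac{2\pi}\sigma\|F\|^2 .
\end{equation}
Hence the following integral converges absolutely:
\begin{equation}\label{e:inv}
t\,(e^{At}F,G)=\frac1{2\pi i}\int_{\re\lambda=\sigma}e^{\lambda t}\big(R(\lambda)^2F,G\big)\,d\lambda .
\end{equation}
Let $\langle\beta\rangle=(1+\beta^2)^{1/2}$. By Step 1 and a Neumann series, $\|R(\lambda)\|\le C\langle\beta\rangle^{-1/2}$ whenever $\beta=\im\lambda$ and $|\re\lambda|\le c\langle\beta\rangle^{1/2}$. We move the contour in \eqref{e:inv} to the curve $\Gamma:\ \lambda=-c\langle\beta\rangle^{1/2}+i\beta$ and differentiate in $t$. This gives
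\[
e^{At}+tAe^{At}=\frac1{2\pi i}\int_\Gamma\lambda e^{\lambda t}R(\lambda)^2\,d\lambda .
\]
On the part of $\Gamma$ where $4^j\le\langle\beta\rangle<4^{j+1}$, the resolvent identity yields $\|R(\lambda)F\|\le C\|R(2^j+i\beta)F\|$, and likewise for the adjoints. By \eqref{e:planch}, the integral has norm at most $C\sum_{j\ge0}2^je^{-c2^jt}\le C/t$. Thus $\|Ae^{At}\|\le Ct^{-2}$ for $t\le1$, and for all $t>0$ by exponential stability. Now \eqref{e:gevrey} follows from $A^ne^{At}=(Ae^{At/(2n)})^ne^{At/2}$. \qed

\medskip
The semigroup is in particular norm continuous for $t>0$. Its growth bound therefore equals its spectral bound \cite[Chapter IV]{EN}:
\begin{equation}\label{e:sdg}
\omega_\mu=\min\{-\re\lambda:\ \lambda\text{ is an eigenvalue of }A_\mu\}.
\end{equation}

\section{High frequencies}

In this section $\mu$ is fixed and constants may depend on it. We work with sequences $k=k_n\to\infty$ and usually omit the index. Functions on $\Omega$ are extended by zero to $\R^2$. Set
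\[
\|v\|_k^2=\|v\|^2+k^{-4}\|\Delta v\|^2 .
\]
If $|\arg\lambda|\le3\pi/4$ and $|\lambda|$ is comparable to $k^2\ge1$, then \eqref{e:lift} and \eqref{e:upper} give
\begin{equation}\label{e:hf}
|d_\lambda(v,\eta)|\le Ck\|v\|_k\|\eta\|_k,\qquad k^2\|Z_\lambda v\|^2+\|\nabla E_\lambda v\|^2\le Ck\|v\|_k^2 .
\end{equation}
We call a sequence $v=v_n\in W$ \emph{resonant} if $\|v\|_k$ is bounded and
\begin{equation}\label{e:reso}
k^{-4}(\Delta v,\Delta\eta)-m(v,\eta)=o(1)\|\eta\|_k\qquad\text{uniformly in }\eta\in W.
\end{equation}

\subsection{Preliminary step: the structure of resonant sequences}

Let $\delta_\Omega(x')=\operatorname{dist}(x',\R^2\setminus\Omega)$, and let $\|a\|_{j,k}=\|(1-k^{-2}\Delta)^{j/2}a\|_{L^2(\R^2)}$. The next lemma says that a resonant sequence is close to an approximate solution of the Helmholtz equation supported many wavelengths away from $\partial\Omega$. For a related comparison of plate and membrane modes, see \cite{KLM}.

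\begin{lemma}\label{l:conc}
Let $v$ be resonant. Then $\|Nv\|\to0$. Moreover, there are $\ell_n\to\infty$ and $a=a_n\in C_c^\infty(\{\delta_\Omega>\ell_n/k\})$ such that, for every $j$,
\[
\|a-v\|_k\to0,\qquad\|a\|_{j,k}=O(1),\qquad\|a+k^{-2}\Delta a\|_{j,k}\to0 .
\]
\end{lemma}

\begin{proof}
\emph{1. Removal of the mass and of the constraint.} For fixed $\eta\in W$, \eqref{e:reso} gives $m(v,\eta)\to0$. So $v\rightharpoonup0$ in $L^2(\Omega)$, and $Nv\to0$ by compactness. Fix $\eta_0\in C_c^\infty(\Omega)$ with integral $1$ and apply \eqref{e:reso} to $\eta-\eta_0\int\eta$. We obtain
\begin{equation}\label{e:quasi}
k^{-4}(\Delta v,\Delta\eta)-(v,\eta)=o(1)\|\eta\|_k\qquad\text{uniformly in }\eta\in H_0^2(\Omega).
\end{equation}
If $\chi\in C_c^\infty(\R^2)$ is real, then $\chi v$ also satisfies \eqref{e:quasi}, since the commutator terms are $O(k^{-1})\|\eta\|_k$.

\smallskip\noindent
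\emph{2. Concentration in frequency.} Let $\chi$ belong to a fine partition of unity on $\overline\Omega$. Since $\Omega$ is Lipschitz, there is an open convex cone $\cK\subset\R^2$ such that $(\chi v)(\cdot-y/k)\in H_0^2(\Omega)$ for bounded $y\in\cK\cup\{0\}$ and large $k$. Let $\pi_n$ be the image of the measure $|\widehat{\chi v}(\xi)|^2d\xi$ under $\xi\mapsto\xi/k$. The measures $(1+|\xi|^4)\pi_n$ have bounded mass. Testing \eqref{e:quasi} for $\chi v$ with these translates, we get
\[
\int(|\xi|^4-1)\cos(y\cdot\xi)\,d\pi_n\to0,
\]
uniformly for bounded $y\in\cK\cup\{0\}$. Linear combinations of this relation at $0$, $y$ and $2y$ give
\begin{equation}\label{e:cos}
\int(|\xi|^4-1)(1-\cos y\cdot\xi)^j\,d\pi_n\to0\qquad(j=0,1,2).
\end{equation}

Take $j=1$, replace $y$ by $ty$, and average over $y$ in a fixed disc contained in $\cK$. By the Riemann-Lebesgue lemma, the average of $1-\cos ty\cdot\xi$ is at least $1/2$ when $t|\xi|\ge C$. It is always at most $Ct^2|\xi|^2$. Therefore
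\[
\limsup_n\int_{|\xi|\ge C/t}|\xi|^4\,d\pi_n\le Ct^2 ,
\]
so the measures $(1+|\xi|^4)\pi_n$ are tight. Let $(1+|\xi|^4)\pi_\infty$ be the limit of a subsequence, and set $M_l=\int|\xi|^l\,d\pi_\infty$.

The case $j=0$ of \eqref{e:cos} gives $M_4=M_0<\infty$. In the case $j=2$ we pass to the limit in $n$, replace $y$ by $ty$, divide by $t^4/4$, and let $t\to0$. Fatou's lemma and then dominated convergence give
\[
\int|\xi|^4(y\cdot\xi)^4\,d\pi_\infty=\int(y\cdot\xi)^4\,d\pi_\infty<\infty\qquad(y\in\cK).
\]
As $\cK$ contains two independent vectors, $M_8<\infty$. Both sides are then polynomials in $y$, so they agree for all $y\in\R^2$. Averaging over $|y|=1$ gives $M_8=M_4$. Consequently
\[
\int(|\xi|^4-1)^2\,d\pi_\infty=M_8-2M_4+M_0=0,
\]
and $\pi_\infty$ is carried by the unit circle.

This holds for every subsequential limit and every $\chi$ in the partition. Define $\tilde v$ by $\widehat{\tilde v}(\xi)=\varphi(\xi/k)\hat v(\xi)$, where $\varphi\in C_c^\infty(\R^2)$ equals $1$ near the unit circle. Summing over the partition, we conclude that
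\begin{equation}\label{e:helm}
\|v-\tilde v\|_{2,k}\to0,\qquad\|v+k^{-2}\Delta v\|_{L^2(\R^2)}\to0 .
\end{equation}

\smallskip\noindent
\emph{3. No mass near the boundary.} Let $\mathbb D_r$ be the disc of radius $r$ about the origin. For $r>1$ and $\epsilon>0$ there is $C_{r,\epsilon}$ such that every $\phi\in H^2(\mathbb D_r)$ vanishing on $\mathbb D_1$ satisfies
\[
\|\phi\|^2_{L^2(\mathbb D_r)}\le\epsilon\|\phi\|^2_{H^1(\mathbb D_r)}+C_{r,\epsilon}\|\phi+\Delta\phi\|^2_{L^2(\mathbb D_r)} .
\]
Otherwise compactness would produce a nonzero solution of $\Delta\phi+\phi=0$ vanishing on $\mathbb D_1$, which contradicts analyticity.

Fix $\ell>0$. By the exterior cone condition, for large $k$ the set $\Omega\cap\{\delta_\Omega<\ell/k\}$ is covered by discs of radius $r/k$ whose concentric discs of radius $1/k$ miss $\Omega$. Both $r$ and the overlap of these discs can be bounded in terms of $\ell$. We rescale the above inequality to each disc, sum, use \eqref{e:helm}, and finally let $\epsilon\to0$. This shows that $\int_{\{\delta_\Omega<\ell/k\}}|v|^2\to0$. Hence there is a sequence $\ell_n\to\infty$ with
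\[
\int_{\{\delta_\Omega<3\ell_n/k\}}|v|^2\to0.
\]

\smallskip\noindent
\emph{4. Conclusion.} Let $a=\chi_n\tilde v$, where $\chi_n\in C_c^\infty(\{\delta_\Omega>\ell_n/k\})$ equals $1$ on $\{\delta_\Omega\ge3\ell_n/k\}$ and $|\nabla^j\chi_n|\le C_j(k/\ell_n)^j$. Then $a-\tilde v$ tends to $0$ in $L^2(\R^2)$ and is bounded in each norm $\|\cdot\|_{j,k}$. By interpolation it tends to $0$ in each of these norms. The assertions now follow from \eqref{e:helm}, because $\widehat{\tilde v}$ is supported in $|\xi|\le Ck$.
\end{proof}

Let $\gamma=\sqrt{1+i/\mu}$, so that $\re\gamma>1$, and let $c_\mu=\mu(1+\gamma)$. Thus $\re c_\mu=2\kappa_\mu$.

\begin{proposition}\label{p:symbol}
If $v$ is resonant and $\lambda/k^2\to i$, then, uniformly in $\eta\in W$,
\[
d_\lambda(v,\eta)=c_\mu k\,(v,\eta)+o(k)\|\eta\|_k .
\]
\end{proposition}

\begin{proof}
\emph{1. Room below the plate.} There is $c_*>0$ such that
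\begin{equation}\label{e:tent}
\{x'\in\Omega,\ -c_*\delta_\Omega(x')<x_3<0\}\subset\cO .
\end{equation}
Indeed, nearby points of $\partial\cO$ are joined in $\partial\cO$ by a path of length comparable to their distance. A path from $x'\in\Omega$ to $\partial\cO\setminus\Omega$ must meet $\partial\Omega$. So the ball of radius $c_*\delta_\Omega(x')$ about $(x',0)$ meets $\partial\cO$ only in $\Omega$, and its lower half lies in $\cO$.

\smallskip\noindent
\emph{2. An approximate Stokes flow.} For functions $\vartheta(s)$ and $b(x')$ define the divergence-free field
\[
\cU[\vartheta,b]=\big(k^{-1}\vartheta'(kx_3)\nabla'b,\ -k^{-2}\vartheta(kx_3)\Delta'b\big),
\]
where $\nabla'$ and $\Delta'$ act in $x'$. We write $r_1\simeq r_2$ if
\[
\sup_{x_3<0}e^{-kx_3/2}\|(r_1-r_2)(\cdot,x_3)\|_{L^2(\R^2)}\to0.
\]
If $r\simeq0$, then
\begin{equation}\label{e:negl}
\|r\|_{L^2(\cO)}=o(k^{-1/2}),\qquad(r,N\eta)=o(k^{-1})\|\eta\| .
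\end{equation}
The second relation follows by applying \eqref{e:strip} on the layers $l<-kx_3<l+1$ and summing over $l\ge0$.

Take $a$ and $\ell_n$ from Lemma~\ref{l:conc}. Let $\psi_n(s)=\psi(s/(c_*\ell_n))$, where $\psi\in C_c^\infty(-1,1)$ equals $1$ near $0$. Set
\[
\theta(s)=\frac{\gamma e^s-e^{\gamma s}}{\gamma-1},\qquad u=\cU[\psi_n\theta,a],\qquad q=k^{-1}\psi_n(kx_3)e^{kx_3}a .
\]
We have $\theta(0)=1$, $\theta'(0)=0$ and $\theta''(0)=-\gamma$. By \eqref{e:tent}, $u\in V$. Its trace is $\tilde a=-k^{-2}\Delta'a$, and $\|\tilde a-v\|_k\to0$. Since $\mu\gamma^2=\mu+i$,
\[
(i+\mu)\theta-\mu\theta''=\frac{i\gamma}{\gamma-1}\,e^s .
\]
By Lemma~\ref{l:conc}, we may replace $-k^{-2}\Delta'a$ by $a$, and $\psi_n$ by $1$, modulo $\simeq$. Hence
\begin{equation}\label{e:approx}
\cU[e^s,a]\simeq\nabla q,\qquad k^{-2}(\lambda u-\mu\Delta u)\simeq\frac{i\gamma}{\gamma-1}\nabla q .
\end{equation}

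\smallskip\noindent
\emph{3. The force on the plate.} We use \eqref{e:db}, the decomposition $E_{\bar\lambda}\eta=Z_{\bar\lambda}\eta+N\eta$, and Green's formula. There is no boundary term, since $\partial_3u^3=0$ on $\Omega$. Thus
\[
d_\lambda(\tilde a,\eta)=(\lambda u-\mu\Delta u,Z_{\bar\lambda}\eta)-\mu(\Delta u,N\eta).
\]
As $\nabla q\perp L^2_\sigma$, the first term is $o(k)\|\eta\|_k$ by \eqref{e:approx}, \eqref{e:negl} and \eqref{e:hf}.

The field $\Delta u$ is divergence free and vanishes on $S$. Its normal trace on $\Omega$ is $\Delta'b$, where $b=\tilde a+\gamma a$. With $G=\cU[\psi_ne^s,b]$ we therefore have $\Delta u+k^2G\in L^2_\sigma$, while $G\simeq(1+\gamma)\nabla q$. By \eqref{e:negl} and the definition of $N$,
\begin{align*}
-\mu(\Delta u,N\eta)=\mu k^2(G,N\eta)&=c_\mu k^2(\nabla q,N\eta)+o(k)\|\eta\|\\
&=c_\mu k\,(a,\eta)+o(k)\|\eta\| .
\end{align*}
Finally, \eqref{e:hf} allows us to replace $\tilde a$ and $a$ by $v$.
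\end{proof}

\subsection{Proof of Theorem~\ref{t:res}(ii)--(iv)}

By complex conjugation it suffices to consider $\im\lambda>0$. Substituting $w=(v+g)/\lambda$ in \eqref{e:red}, we obtain
\begin{multline}\label{e:redv}
\lambda m(v,\eta)+\lambda^{-1}(\Delta v,\Delta\eta)+d_\lambda(v,\eta)\\
=m(h,\eta)+(f,Z_{\bar\lambda}\eta)-\lambda^{-1}(\Delta g,\Delta\eta).
\end{multline}
In the range of \eqref{e:hf}, the right side has modulus at most $C\|F\|\|\eta\|_k$.

\medskip\noindent
\emph{Step 1. (Dissipation of quasimodes)} Let $\lambda/k^2\to i$, $\|U\|=1$ and $F=(\lambda-A)U=O(k)$. We claim that
\begin{equation}\label{e:diss}
\re\lambda+\kappa_\mu k=\re(F,U)+o(k).
\end{equation}
From $v=\lambda w-g$ we see that $\|v\|_k$ is bounded. Dividing \eqref{e:redv} by $\lambda$ and using \eqref{e:hf}, we find that $v$ is resonant. Hence $Nv\to0$ and $k^{-4}\|\Delta v\|^2=\|v\|^2+o(1)$. By \eqref{e:uv} and \eqref{e:hf}, $Pu\to0$ and $\|\Delta w\|^2=\|v\|^2+o(1)$. Since $\|U\|=1$, it follows that $\|v\|^2\to1/2$.

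Next, $\|\nabla(\lambda+\mu L)^{-1}Pf\|\le C\|f\|/k=O(1)$. So \eqref{e:db}, \eqref{e:hf} and Proposition~\ref{p:symbol} give
\begin{align*}
\mu\|\nabla u\|^2&=\mu\|\nabla E_\lambda v\|^2+O(k^{1/2})\\
&=\re d_\lambda(v,v)-\re\lambda\,\|Z_\lambda v\|^2+O(k^{1/2})=\kappa_\mu k+o(k).
\end{align*}
The real part of \eqref{e:energy} is then \eqref{e:diss}. For $\lambda=ik^2$ we obtain $\|F\|\ge(\kappa_\mu-o(1))k$. Thus the upper limit in (ii) is at most $1/\kappa_\mu$.

\medskip\noindent
\emph{Step 2. (Construction of quasimodes)} The embedding $W\subset L^2_0(\Omega)$ is compact. So there are $k=k_n\to\infty$ and $v=v_n\in W$ with
\begin{equation}\label{e:mode}
(\Delta v,\Delta\eta)=k^4m(v,\eta)\quad\forall\eta\in W,\qquad m(v,v)=1 .
\end{equation}
This sequence is resonant. Let $\lambda=ik^2-c_\mu k/2$, so that $\lambda+k^4/\lambda=-c_\mu k+O(1)$. Define $r\in W$ by
\[
m(r,\eta)+k^{-4}(\Delta r,\Delta\eta)=(\lambda+k^4/\lambda)\,m(v,\eta)+d_\lambda(v,\eta)\qquad\forall\eta\in W.
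\]
By Proposition~\ref{p:symbol} and $Nv\to0$, we have $\|r\|_k=o(k)$. Lemma~\ref{l:red} shows that $U=[E_\lambda v,\ v/\lambda-k^{-4}r,\ v]$ belongs to $\cD(A)$ and satisfies
\[
(\lambda-A)U=[Nr,\,-\lambda k^{-4}r,\,r]=o(k),\qquad\|U\|\ge1 .
\]
Put $\beta=\im\lambda\sim k^2$. Since $\re\lambda=-\kappa_\mu k$, we get $\|(i\beta-A)U\|\le(\kappa_\mu+o(1))k\|U\|$. This completes the proof of (ii).

\medskip\noindent
\emph{Step 3. (Location of the eigenvalues)} Let $|\arg\lambda|\le3\pi/4$ and $k=|\lambda|^{1/2}\ge1$. The real part of \eqref{e:redv} with $\eta=v$ gives
\[
(|\re\lambda|-Ck)\|v\|_k\le C\|F\|.
\]
By \eqref{e:uv} and \eqref{e:hf}, $\|U\|\le C\|v\|_k+C\|F\|/|\lambda|$. Therefore, in this sector,
\begin{equation}\label{e:off}
\|R(\lambda)\|\le C/|\re\lambda|\qquad\text{if }|\re\lambda|\ge C|\lambda|^{1/2},\ |\lambda|\ge1 .
\end{equation}
So the large eigenvalues in the sector have $\re\lambda=O(|\lambda|^{1/2})$. Applying \eqref{e:diss} to them, with $F=0$ and $k^2=\im\lambda$, we obtain the asymptotic formula in (iii).

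\medskip\noindent
\emph{Step 4. (Existence of the eigenvalues)} We use Carleman's inequality \cite[Section XI.9]{DS}. For $T\in\mathcal S_3$, the regularized determinant $\mathfrak d(\lambda)=\det_3(I-\lambda T)$ and the function $\mathfrak d(\lambda)(I-\lambda T)^{-1}$ are entire and bounded by $Ce^{C|\lambda|^3}$. Take $T=A^{-1}$. By the minimum modulus theorem for entire functions of finite order, there are $r_n\to\infty$ such that $\|R(\lambda)\|\le\exp(r_n^4)$ for $|\lambda|=r_n$.

Suppose that the sector $|\arg\lambda-\pi/2|\le\pi/10$ contained only finitely many eigenvalues. Outside a disc, $\lambda R(\lambda)$ would be holomorphic in this sector and, by \eqref{e:off}, bounded on its sides. The opening of the sector is $\pi/5<\pi/4$. By the Phragm\'en-Lindel\"of principle, $\beta R(i\beta)$ would be bounded as $\beta\to\infty$, contrary to (ii). This proves (iii).

\medskip\noindent
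\emph{Step 5. (Optimality of the Gevrey order)} Suppose that $\|A^ne^{At}\|\le C^{n+1}(n!)^s$ for all $n$. Every eigenvalue then satisfies $|\lambda|^ne^{t\re\lambda}\le C^{n+1}n^{sn}$. Choosing for $n$ the integer part of $(|\lambda|/(eC))^{1/s}$, we get $t|\re\lambda|\ge c|\lambda|^{1/s}-C'$. By (iii), this forces $s\ge2$. \qed

\section{Dependence of the decay rate on the viscosity}\label{s:visc}

Constants are again independent of $\mu$. Substituting $v=\lambda w-g$ in \eqref{e:red} gives
\begin{multline}\label{e:redw}
(\Delta w,\Delta\eta)+\lambda^2m(w,\eta)+\lambda d_\lambda(w,\eta)\\
=m(h+\lambda g,\eta)+d_\lambda(g,\eta)+(f,Z_{\bar\lambda}\eta).
\end{multline}

\subsection{Preliminary step: low frequencies for small viscosity}

Put $\zeta=\lambda+\mu\alpha_1$ and $R^S(\lambda)F=[(\lambda+\mu L)^{-1}Pf,0,0]$. For small $|\lambda|$ define the inviscid resolvent $R^0(\lambda)F=[Nv^0,w^0,v^0]$ by
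\[
(\Delta w^0,\Delta\eta)+\lambda^2m(w^0,\eta)=m(h+\lambda g,\eta)\quad\forall\eta\in W,\qquad v^0=\lambda w^0-g .
\]
It is independent of $\mu$, and is holomorphic and bounded near $\lambda=0$. Fix $\epsilon_1\in(0,\alpha_1/10]$ such that $\alpha_j-\alpha_1\ge2\epsilon_1$ whenever $\alpha_j>\alpha_1$.

\begin{proposition}\label{p:low}
There are $\epsilon_0,\mu_0,K>0$ such that the following hold for $\mu\le\mu_0$.
\begin{itemize}
\item[(a)] If $0<|\zeta|\le\epsilon_0$ and $|\arg\zeta|\le3\pi/4$, then $\|R(\lambda)\|\le C/|\zeta|$.
\item[(b)] If in addition $|\zeta|\ge\epsilon_1\mu$, then $\|R(\lambda)-R^S(\lambda)-R^0(\lambda)\|\le C(\mu/|\zeta|)^{1/4}$.
\item[(c)] $A_\mu$ has an eigenvalue with $|\zeta|<K\mu^3$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(\lambda-A)U=F$ with $\|F\|\le1$, and assume $\mu,\epsilon_0\le1$.

\smallskip\noindent
\emph{1. Away from the first Stokes eigenvalue.} In case (b) we have $|\lambda|\le C|\zeta|$ and
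\[
|\lambda+\mu\alpha_j|\ge\tfrac13\big(|\zeta|+\mu(\alpha_j-\alpha_1)\big)\ge c(|\zeta|+\mu\alpha_j).
\]
Proposition~\ref{p:upper} thus applies with $s=|\zeta|$. As a form and as an operator on $W$, respectively,
\[
\|d_\lambda\|\le C\sqrt{\mu|\zeta|}\le C(\mu/|\zeta|)^{1/4},\qquad\|Z_\lambda\|+\|Z_{\bar\lambda}\|\le C(\mu/|\zeta|)^{1/4}.
\]
For small $\epsilon_0$, the left side of \eqref{e:redw} is a small perturbation of the scalar product of $W$. Hence $\|\Delta w\|+\|\Delta v\|\le C$ and $\|\Delta(w-w^0)\|\le C(\mu/|\zeta|)^{1/4}$. By \eqref{e:uv},
\[
U-R^S(\lambda)F-R^0(\lambda)F=[Z_\lambda v+N(v-v^0),\,w-w^0,\,v-v^0].
\]
This proves (b), and also (a) for $|\zeta|\ge\epsilon_1\mu$.

\smallskip\noindent
\emph{2. Near the first Stokes eigenvalue.} Let $0<|\zeta|\le\epsilon_1\mu$. Then $|\lambda|$ is comparable to $\mu$, and $|\lambda+\mu\alpha_j|\ge c\mu\alpha_j$ whenever $\alpha_j>\alpha_1$. Let $P_1$ be the orthogonal projection onto $\ker(L-\alpha_1)$, and let $B_1=P_1B$. Separating this eigenspace in \eqref{e:uv} and \eqref{e:redw}, we find
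\begin{gather}
Pu=\zeta^{-1}(P_1f+\mu\alpha_1B_1v)+O(\mu^{-1}+\|\Delta v\|),\label{e:polez}\\
\begin{split}
\|\Delta w\|^2+\tau\|B_1w\|^2={}&\frac{\mu\alpha_1}{\zeta}(P_1f+\lambda B_1g,B_1w)\\
&+O\big(\|\Delta w\|+\mu^2\|\Delta w\|^2\big),
\end{split}\label{e:polew}
\end{gather}
where $\tau=\lambda^2\mu\alpha_1/\zeta$ has modulus comparable to $\mu^3/|\zeta|$.

We have $|\arg\lambda^2|\le2\arcsin(1/10)<\pi/8$. So if $|\arg\zeta|\le3\pi/4$, then $|\arg\tau|\le7\pi/8$. The left side of \eqref{e:polew} then has modulus at least $c(\|\Delta w\|^2+|\tau|\|B_1w\|^2)$. For small $\mu$ we deduce
\[
\|\Delta w\|+|\tau|^{1/2}\|B_1w\|\le C\Big(1+\frac{\mu}{|\zeta||\tau|^{1/2}}\Big)\le\frac{C}{\sqrt{\mu|\zeta|}} .
\]
In particular $\|B_1w\|\le C\mu^{-2}$. Since $v=\lambda w-g$, this gives $\mu\|B_1v\|\le C$. Also $\|\Delta w\|+\|\Delta v\|\le C/|\zeta|$. With \eqref{e:polez}, the proof of (a) is complete.

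\smallskip\noindent
\emph{3. Existence of an eigenvalue.} Let $|\zeta|=K\mu^3\le\epsilon_1\mu$, with $\arg\zeta$ arbitrary. Then $|\tau|\le C/K$. For large $K$, \eqref{e:polew} gives $\|\Delta w\|\le C\mu/|\zeta|$, and so $\|\Delta v\|\le C(1+\mu^2/|\zeta|)$. Let $\Pi_1F=[P_1f,0,0]$. By \eqref{e:polez},
\[
\|\zeta R(\lambda)-\Pi_1\|\le C(\mu+K^{-1}+K\mu^2).
\]
This is at most $1/2$ if $K$ is large and then $\mu_0$ is small. The Riesz projection of $A_\mu$ for the circle $|\zeta|=K\mu^3$ is thus within $1/2$ of $\Pi_1$. It is therefore nonzero, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

\emph{Step 1. (A contour formula)} We use a quantitative form of the proof of the Gearhart-Pr\"uss theorem; cf.\ \cite{HS}. Let $\sigma=c_0\sqrt\mu$. Choose $c_0$ so small that, by \eqref{e:res}, $2\sigma\|R(i\beta)\|\le1/2$ for $|\beta|\ge\epsilon_0/2$ and $\mu\le\epsilon_0/2$. Then decrease $\mu_0$ so that $\mu\le\epsilon_0/2$ and $\mu\alpha_1\le\sigma\le\epsilon_0/4$.

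For $0<r\le\sigma$, let $\Gamma_r$ be the path which, in the variable $\zeta$, runs from $-\sigma-i\sigma$ to $-\sigma+i\sigma$ along the rays $\arg\zeta=\mp3\pi/4$ and the arc $\{|\zeta|=r,\ |\arg\zeta|\le3\pi/4\}$. Let $\Gamma_\infty$ consist of the half-lines $\{\re\zeta=-\sigma,\ |\im\zeta|\ge\sigma\}$. We apply Proposition~\ref{p:low}(a) where $|\im\zeta|\le\epsilon_0/2$, and a Neumann series elsewhere. It follows that there is no spectrum on $\Gamma_r\cup\Gamma_\infty$ or to its right, and that $\|R(\lambda)\|\le C/\sigma$ on $\Gamma_\infty$. Moreover, $R(\lambda)\to0$ as $|\im\lambda|\to\infty$ with $\re\lambda$ bounded. We may therefore move the contour in \eqref{e:inv} to $\Gamma_r\cup\Gamma_\infty$.

On $\Gamma_\infty$ the resolvent identity gives $\|R(\lambda)F\|\le C\|R(\sigma+i\im\lambda)F\|$, and likewise for the adjoints. By \eqref{e:planch}, this part of the integral is $O(\sigma^{-1}e^{-(\mu\alpha_1+\sigma)t})\|F\|\|G\|$. On $\Gamma_r$ we write $R^2=-dR/d\lambda$ and integrate by parts; the endpoint terms obey the same bound. Dividing by $t$, we obtain
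\begin{equation}\label{e:contour}
\Big\|e^{At}-\frac1{2\pi i}\int_{\Gamma_r}e^{\lambda t}R(\lambda)\,d\lambda\Big\|\le Ce^{-(\mu\alpha_1+\sigma)t}\qquad(t\ge1/\sigma).
\end{equation}
The same argument, applied to $e^{-\mu Lt}$, gives \eqref{e:contour} with $T_\mu(t)$ and $R^S$ in place of $e^{At}$ and $R$.

For $t\le1/\sigma$ the upper bounds on the semigroup in (i) and (ii) follow from contractivity, since $\mu\alpha_1t\le\sigma t\le1$. In Steps 2 and 3 we assume $t\ge1/\sigma$.

\medskip\noindent
\emph{Step 2. (Proof of (i))} Take $r=1/t$. By Proposition~\ref{p:low}(a), the integral in \eqref{e:contour} has norm at most $Ce^{-\mu\alpha_1t}$. This proves the decay estimate, and hence $\omega_\mu\ge\mu\alpha_1$. Proposition~\ref{p:low}(c) gives $\omega_\mu\le\mu\alpha_1+K\mu^3$.

\medskip\noindent
\emph{Step 3. (Proof of \eqref{e:two})} Take $r=\mu\alpha_1/4$ and subtract the two versions of \eqref{e:contour}. Since $R^0$ is holomorphic and bounded near $0$, its integral can be moved to the vertical segment joining the endpoints of $\Gamma_r$. It is therefore $O(\sigma e^{-\sigma t})$. By Proposition~\ref{p:low}(b), the integral of $e^{\lambda t}(R-R^S-R^0)$ over the arc and the rays is bounded by
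\[
C\mu e^{-3\mu\alpha_1t/4}+C\mu^{1/4}e^{-\mu\alpha_1t}\int_0^\infty s^{-1/4}e^{-st/\sqrt2}\,ds\le C\mu^{1/4}t^{-3/4}e^{-\mu\alpha_1t/2}.
\]
As $t\ge1/\sigma\ge1$, this proves \eqref{e:two}.

\medskip\noindent
\emph{Step 4. (Optimality of the scale $\sqrt\mu$)} Fix one solution $(k,v)$ of \eqref{e:mode}; it does not depend on $\mu$. Let $\lambda=ik^2$, and define $w_*\in W$ by $(\Delta w_*,\Delta\eta)=d_\lambda(v,\eta)$ for all $\eta\in W$. By \eqref{e:upper}, $\|\Delta w_*\|\le C\sqrt\mu$ and $\|Z_\lambda v\|\le C\mu^{1/4}$. By Lemma~\ref{l:red}, $U=[E_\lambda v,\,v/\lambda-w_*,\,v]$ satisfies $(\lambda-A)U=[0,-\lambda w_*,0]$. Duhamel's formula and contractivity give
\[
\|e^{At}U-e^{\lambda t}U\|\le C\sqrt\mu\,t,\qquad\|T_\mu(t)U\|\le C\mu^{1/4}.
\]
Since $\|U\|\ge1$ and $|e^{\lambda t}|=1$, we conclude that $\|e^{At}-T_\mu(t)\|\ge1-C\sqrt\mu\,t-C\mu^{1/4}$. After decreasing $c$ and $\mu_0$, this completes the proof of (ii).

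\medskip\noindent
\emph{Step 5. (Proof of (iii))} If $\lambda$ is a nonreal eigenvalue, \eqref{e:energy} gives $\|\Delta w\|^2=\|u\|^2+\|v\|^2$. The Poincar\'e and trace inequalities then yield
\[
-2\re\lambda=\frac{\mu\|\nabla u\|^2}{\|u\|^2+\|v\|^2}\ge c\mu .
\]
Now let $0<s\le\mu\alpha_1/2$. By \eqref{e:redw}, $-s$ is an eigenvalue exactly when the Hermitian form on $W$ given by
\[
q_s(w)=\|\Delta w\|^2-s\mu|w|_*^2+s^2\Big(m(w,w)+\sum_j\frac{\mu\alpha_j}{\mu\alpha_j-s}|(Bw)_j|^2\Big)
\]
has a nontrivial kernel. By \eqref{e:lift}, this form is a compact perturbation of $\|\Delta w\|^2$ which depends continuously on $s$. Its last term lies between $0$ and $Cs^2|w|_*^2$. So $q_s$ is coercive for $s<\Lambda/\mu$. It is nonpositive at the minimizer defining $\Lambda$ as soon as $s\mu-Cs^2\ge\Lambda$. For large $\mu$, the first $s$ at which $q_s$ has a kernel therefore lies in $[\Lambda/\mu,\Lambda/\mu+C\mu^{-3}]$. Assertion (iii) now follows from \eqref{e:sdg}. \qed

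\section{Final remarks}

Theorem~\ref{t:res}(ii) gives an upper limit only. We do not claim that $|\beta|^{1/2}\|R(i\beta;A_\mu)\|$ converges, since its values depend on the gaps between the frequencies in \eqref{e:mode}. For intermediate viscosities, \eqref{e:sdg} characterizes $\omega_\mu$, but we have no formula for it. Finally, the flatness of $\Omega$ is used in Lemma~\ref{l:rellich} and Proposition~\ref{p:symbol}, so curved shells are not covered.

\end{document}
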